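# A Tight Squared-Logarithmic Law for Online Content Replication and Delivery in Undirected Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the joint replication and delivery of equal-sized files when future requests are unknown. The network is an arbitrary undirected graph whose caches have $n$ slots in total. Every file must remain stored somewhere, and cache updates load the links. This is the distributed paging problem. We prove that its optimal randomized competitive ratio against an oblivious adversary, in the worst case over networks, is $\Theta(\log^2 n)$. The online policy has exactly the same caches as the clairvoyant benchmark. The lower bound holds on planar networks with unit caches and two read-only files. For hierarchical networks, the worst-case ratio is $\Theta(\log n)$. The $\Theta(\log^2 n)$ law also gives the worst-case factor by which link capacities must grow to sustain unknown demand. The policies are centralized, and no claim is made about their running time.

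## I. INTRODUCTION

Gitzenis, Paschos and Tassiulas [1] computed the link capacity that a grid of caches needs when popularity is known, static and common to all nodes. They asked what happens when the network is irregular, the nodes differ, and the demand changes, so that cache updates compete with deliveries. We treat these departures together and determine the worst-case price of not knowing the demand.

The laws of [1] show that this price must be measured at equal cache sizes. Consider $N$ caches of size $K$, $M$ files, and a Zipf parameter above $3/2$. The required capacity is $\Theta(\sqrt N)$ when the spare capacity $KN-M$ is bounded, and it drops to $\Theta(1)$ if the caches are doubled. A guarantee that grants the online policy larger caches can therefore conceal a polynomial loss.

After reviewing related work in Section II and defining the problems in Section III, we make the following contributions:

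1) We reduce online replication to a problem about the spare capacity of each cluster in a hierarchy (Sections IV-A and IV-B).

2) We solve that problem within a factor $O(\log n)$, regardless of the depth of the hierarchy (Sections IV-C and IV-D). This gives a centralized randomized policy with ratio $O(\log N\log n)$ on every undirected network with $N$ caching nodes (Section V-A).

3) We prove that on some networks every randomized policy has ratio $\Omega(\log^2 n)$ (Section V-B).

4) We transfer both bounds to the link capacity needed for long-run stability, the criterion of [1] (Section V-C).

Throughout, the requests do not depend on the policy's random choices. Section VI lists what remains open, and the proofs are in the Appendices.

### A. Notation

We write $x^+=\max(x,0)$ and $\Delta q(t)=q(t)-q(t-1)$. Sets are identified with their indicator vectors, and $|\cdot|$ is the $\ell_1$ norm. Constants in competitive ratios are absolute.

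## II. PROBLEM BACKGROUND & RELATED WORK

Online replication with bounded caches was introduced by Bartal, Fiat and Rabani [2]. Deterministic policies have worst-case ratio $\Omega(n)$. Awerbuch, Bartal and Fiat obtained a logarithmic randomized ratio when all distances are equal [3]. For general networks, they obtained a polylogarithmic ratio using polylogarithmically larger caches [4]. Larger caches are also used for congestion in [5] and for hierarchical networks in [6]. Bartal [7] treated the variant with one copy per file. Regret bounds for cache networks, such as [8], compare with a static placement, whereas our benchmark changes its placement over time.

The closest classical problem is $k$-server. Following the polylogarithmic bounds of [9], [10], its randomized ratio is now known to be $\Theta(\log^2k)$, with the lower bound in [11] and the upper bound in [12]. Neither bound transfers directly. Here many files compete for each cache, and a file can leave copies along its route and discard them for free. We use [12] only for comparison, although its techniques may overlap with ours.

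Several ideas below come from earlier work. Following the posterior of a hidden optimum and then applying the minimax theorem is developed in [13]. Parameters proportional to the logarithm of a ratio of subtree sizes appear for metrical task systems in [14], [15]. Depth reduction and balanced rounding follow [9], and the removal of a small fractional excess follows [10]. Our lower bound adapts the recursive race between two branches of [11], with a new analysis that allows replication. Weighting links by their backlogs is due to [16].

## III. BASIC DEFINITIONS AND THE GENERAL PROBLEM

### A. Network Model

The network is a finite connected undirected graph with link set $E$. Node $v$ can cache $K_v\ge0$ files. There are $N\ge2$ *caching nodes*, those with $K_v\ge1$, and $n=\sum_vK_v\ge N$.

### B. Files, Caching and Data Delivery

The file set $\mathcal M$ has $M\le n$ elements. A *placement* $\mathcal B=[\mathcal B_v]$ satisfies $|\mathcal B_v|\le K_v$ and $\bigcup_v\mathcal B_v=\mathcal M$.

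Request $t$ names a node $v_t$ and a file $m_t$. A *read* puts one unit of load on each link of a path from $v_t$ to a holder of $m_t$. A *write* puts one unit on each link of a tree that spans $v_t$ and all holders.

After each request the placement may change. For each file, one chooses a set of links connecting every new holder to an old holder, and each of these links receives load $D\ge1$. Deletions are free. Cache sizes constrain the placements, but not the files in transit. The setting of [1] has only reads, with $D=1$.

A *schedule* is any sequence of such decisions. A *policy* makes them online, possibly at random.

### C. Online Replication-Routing Problems

**PROBLEM 1 [TOTAL COST (TC)]:** *Given link lengths $\ell_e>0$, minimize the sum over links of length times load.*

A policy is *$\rho$-competitive* if, on every fixed finite request sequence, its expected cost is at most $\rho$ times the cost of any schedule, plus a term independent of the sequence. The schedule may start from any placement.

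For the second problem, time is slotted. The requests form a random process, independent of the policy's coins, with a bounded number of requests per slot. Deterministic sequences are a special case.

Capacities $c_e>0$ are *sufficient offline* if there are a constant $\beta$ and a schedule, which may depend on the whole realization, with the following property. In every window of $\tau$ slots, the expected load on $e$, given the requests before the window, is at most $c_e\tau+\beta$. A policy *sustains* the process with capacities $[c_e]$ if its load $L_e(t)$ in the first $t$ slots satisfies $\mathbb E(L_e(t)-c_et)^+=o(t)$ for all $e$.

**PROBLEM 2 [LINK CAPACITY (LC)]:** *Minimize $\rho$ such that one policy sustains, with capacities $[\rho c_e]$, every process for which $[c_e]$ is sufficient offline.*

## IV. CLUSTER-BASED FORMULATIONS

### A. Cluster Trees

A *cluster tree* is a rooted tree whose leaves are the caching nodes and whose inner vertices have at least two children. We identify each vertex with its set of leaves $T$, called a cluster. There are fewer than $2n$ clusters. The symbol $T'$ ranges over the children of $T$.

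Every non-root cluster has a weight $w_T>0$. Siblings have equal weights, and $w_{T'}\le w_T/4$. The tree distance $d_{\mathcal T}(u,v)$ is the weight of the largest cluster containing $v$ but not $u$.

By [17], every metric $d$ on $N$ points admits a random cluster tree with
$$d_{\mathcal T}\ge d,\qquad \mathbb E\,d_{\mathcal T}\le\alpha d,\qquad \alpha=O(\log N).\tag{1}$$
We apply this to the shortest-path metric on the caching nodes. The network is *hierarchical* if this metric is an ultrametric. In that case, rounding distances up to powers of 4 gives $\alpha=4$.

Put $K_T=\sum_{v\in T}K_v$ and $\mathcal B_T=\bigcup_{v\in T}\mathcal B_v$. For quantities $q_T(t)$ attached to non-root clusters, define the *variation*
$$V(q)=\mathbb E\sum_t\sum_Tw_T|\Delta q_T(t)|.$$
We write $X\lesssim Y$ for $X\le O(Y)+\mathrm{poly}(n)\max_Tw_T$.

**PROBLEM 3 [FORCED TREE (FT)]:** *On request $t$, choose a placement $\mathcal B(t)$ in which the caching node $v_t$ holds $m_t$. If the request is a write, no other node may hold $m_t$. Minimize $V(\mathcal B)$.*

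**LEMMA 1 [TC VS. FT]:** *Suppose that on every cluster tree FT has a $\rho$-competitive policy, $\rho\ge1$, with additive term $\mathrm{poly}(n)\max_Tw_T$. Then TC has an $O(\alpha\rho)$-competitive policy with additive term $D\,\mathrm{poly}(n)\sum_e\ell_e$.*

### B. Spare Capacity Formulation

A cluster has $K_T-|\mathcal B_T|$ *spare slots*, which are empty or hold duplicates. At the root, this is the quantity $KN-M$ of [1]. The next problem records only the presence $y_{T,m}$ of each file and the spare capacity $s_T$. Let
$$\mathrm{dup}_T(y)=\sum_m\Big(\sum_{T'}y_{T',m}-1\Big)^+.$$

**PROBLEM 4 [SPARE CAPACITY PLAN]:** *Choose $y_{T,m}(t)\in[0,1]$ and $s_T(t)\ge0$, with $s_{\rm root}=n-M$, to minimize $V(y)+V(s)$ subject to:*

- (P1) *$|y_T|+s_T\le K_T$ for every non-root $T$;*
- (P2) *$\mathrm{dup}_T(y)+\sum_{T'}s_{T'}\le s_T$ for every inner $T$;*
- (P3) *$y_{T,m_t}(t)=1$ for every non-root $T\ni v_t$.*

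A feasible solution is a *plan*. Let $\delta=1/(40n^2)$. An *approximate plan* may exceed (P1) by $1/4$, and needs only $y_{T,m_t}(t)\ge1-\delta$ in (P3).

**LEMMA 2 [ROUNDING]:** *An approximate plan $(y,s)$ can be converted online into a random integral plan $(\hat y,\hat s)$ with $V(\hat y)+V(\hat s)\lesssim V(y)+V(s)$.*

**LEMMA 3 [PLACEMENT]:** *An integral plan $(y,s)$ can be converted online into an FT solution $\mathcal B$ with $V(\mathcal B)\lesssim V(y)+V(s)+V(\mathcal B^\star)$, where $\mathcal B^\star$ is any FT solution for the same requests.*

### C. Tracking a Hidden Optimum

Fix a distribution on request sequences of a given length, and an optimal FT solution $\mathcal B^\star$ for each sequence. Its spare capacities $s_T^\star=K_T-|\mathcal B_T^\star|$ satisfy
$$s_T^\star=\mathrm{dup}_T(\mathcal B^\star)+\sum_{T'}s^\star_{T'},\qquad V(s^\star)\le V(\mathcal B^\star).\tag{2}$$
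The policy does not observe $\mathcal B^\star(t)$, which depends on future requests. Let $\mathbb P_t$ and an overbar denote probability and expectation given the first $t$ requests. The posterior means form a plan, but they may fluctuate too much, so we follow them with a tolerance.

Let $0\le\xi(t)\le\zeta(t)\le n$ be random variables, and let $r=\bar\xi/\bar\zeta$, with $0/0=0$. For $\epsilon,\gamma\in(0,1]$, the *tracker* $\hat r=\langle\xi:\zeta\rangle$ starts at $r(0)$. At each step it moves to the nearest value satisfying
$$r-\epsilon(r+\gamma)\le\hat r\le r.\tag{3}$$
In particular, it stays nonnegative.

**LEMMA 4 [TRACKING COST]:** *With $L=\ln(1+1/\gamma)$,*
$$\mathbb E\sum_t\bar\zeta(t)|\Delta\hat r(t)|\le\frac2\epsilon\Big(\mathbb E\sum_t\big[L|\Delta\xi(t)|+\hat r(t-1)|\Delta\zeta(t)|\big]+n(1+L)\Big).$$

The tolerances add up along a branch of the tree. Tracking each spare capacity separately would therefore cost a factor for the depth in $1/\epsilon$ and another factor $\log n$ in $L$. We avoid this product by tracking each cluster's deficit relative to that of an ancestor.

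*1) Heavy paths:* Let $N_T$ be the number of leaves of $T$. In each inner cluster, call one largest child *heavy* and the others *light*. A *head* is the root or a light cluster. From each head, a path of heavy children descends to a leaf. The light children of the clusters on this path *hang from* the head.

Put $\Lambda=\log_2n$. For a head $T$, and $U$ hanging from it, put
$$C_T=2+\frac{\log_2(N/N_T)}{\Lambda}\in[2,3],\qquad\theta_U=\frac{N_U}{N_T}\le\frac12.$$
Thus $\sum_U\theta_U\le1$ and $C_U-C_T=\log_2(1/\theta_U)/\Lambda\ge1/\Lambda$. We use two kinds of trackers:
$$\langle\cdot\rangle_0:\ (\epsilon,\gamma)=\Big(\frac12,\frac\delta3\Big),\qquad\langle\cdot\rangle_U:\ (\epsilon,\gamma)=\Big(\frac{C_U-C_T}{36},\ \theta_U^2\Big).$$
For both kinds,
$$(1+L)/\epsilon=O(\Lambda).\tag{4}$$

*2) Anchors:* For a head $T$, let $x_{T,j}=\mathbb P_t[s_T^\star<j]$, for $1\le j\le2n$. The *anchor* $b_T$ is a nonnegative integer that moves as little as possible to maintain
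$$x_{T,j}\le\tfrac13\ \text{ for }j\le b_T,\qquad x_{T,j}\ge\tfrac16\ \text{ for }j>b_T.\tag{5}$$
Then $b_T\le K_T$. The hidden *deficit* is $\xi_T=(b_T-s^\star_T)^+$, so that $\bar\xi_T=\sum_{j\le b_T}x_{T,j}$. At the root, $b_T=n-M$ and $\xi_T=0$.

*3) Shares:* Divide the clusters hanging from $T$ into groups of siblings, ordered from the top down. Give the groups consecutive blocks of integers, starting at $s^\star_T+1$. The length of a block is the total deficit of its group.

For $j$ in the block of $U$'s group, let $\xi_{U,j}$ be $\xi_U$ divided by the block length. For other $j\ge1$, let $\xi_{U,j}=0$. With $Z_T=s^\star_T+\sum_U\xi_U\le2n$, we have
$$\sum_{j\ge1}\xi_{U,j}=\xi_U,\qquad\sum_U\xi_{U,j}=\mathbb 1\{s^\star_T<j\le Z_T\}.\tag{6}$$
Finally, set $\xi_{U,0}=\sum_{1\le j\le b_T}\xi_{U,j}$. Then $\sum_U\xi_{U,0}\le\xi_T$.

**LEMMA 5 [AUXILIARY VARIATION]:** *The anchors $b_U$, the deficits $\xi_U$ and the share vectors $(\xi_{U,j})_{j\ge0}$ all have variation $\lesssim V(\mathcal B^\star)$.*

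### D. Replication Policy Design

**Algorithm 1 [Posterior Plan]:** At the root, set $e_T=G_T=0$ and $\tilde s_T=s_T=n-M$. Initially and after each request, update the anchors and trackers, and do the following.

1. For every non-root $T$ and every file $m$, set
$$y_{T,m}=\big(1-\delta-6\langle\mathbb 1\{m\notin\mathcal B^\star_T\}:1\rangle_0\big)^+,\qquad \mathrm{cap}_T=K_T+\tfrac14-|y_T|.$$

2. From the top down, for each $U$ hanging from a head $T$, set
$$G_U=\sum_{j>b_U}\big(1-C_U\langle\mathbb 1\{s_U^\star<j\}:1\rangle_U\big)^+,$$
$$e_U=\max\Big\{2n\langle\xi_U:n\rangle_0,\ \ C_U\Big[\frac{e_T}{C_T}\langle\xi_{U,0}:\xi_T\rangle_U+\sum_{j>b_T}\langle\xi_{U,j}:1\rangle_U\Big]\Big\},$$
$$\tilde s_U=b_U-e_U+G_U.$$

3. From the top down, for each inner cluster $T$ with heavy child $H$ and light children $U$, set
$$s_U=\min\{\mathrm{cap}_U,\tilde s_U\},\qquad s_H=\min\Big\{\mathrm{cap}_H,\ s_T-\mathrm{dup}_T(y)-\sum_U\tilde s_U\Big\}.$$

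Here $e_U$ is the spare capacity that $U$ gives up below its anchor, and $G_U$ is the capacity it receives above its anchor.

**LEMMA 6 [ALGORITHM 1 VALIDITY]:** *$(y,s)$ is an approximate plan.*

**LEMMA 7 [ALGORITHM 1 EFFICIENCY]:** *$V(y)+V(s)\lesssim\Lambda V(\mathcal B^\star)$.*

The minimax theorem now removes the knowledge of the distribution.

**THEOREM 8 [FT LAW]:** *On every cluster tree, FT has a randomized $O(\log n)$-competitive policy with additive term $\mathrm{poly}(n)\max_Tw_T$.*

## V. ASYMPTOTIC LAWS FOR UNKNOWN DEMAND

### A. Upper Bound

Theorem 8, Lemma 1 and (1) give the following.

**THEOREM 9 [TC UPPER BOUND]:** *For every undirected network, all cache sizes, every $M\le n$ and every $D\ge1$, TC with reads and writes has a randomized $O(\log N\log n)$-competitive policy. On hierarchical networks the ratio is $O(\log n)$. The additive term is $D\,\mathrm{poly}(n)\sum_e\ell_e$.*

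### B. Lower Bound

Reads of a popular file can force an unpopular one out of any chosen caches. The unpopular file then acts as an *evader* that is able to replicate. Given node sets $S_0,S_1,\dots$ online, it must occupy a nonempty set $A_i\subseteq S_i$. It pays $\mathrm{mv}(A_{i-1},A_i)$, the least number of links that connect every node of $A_i$ to $A_{i-1}$.

**LEMMA 10 [REPLICATING EVADER]:** *For every $\nu$ there is a series-parallel graph with $2^{O(\nu+1)}$ nodes and terminals $o,o'$ at distance $d_\nu$, together with a random sequence $S_0=\{o\},\dots,S_\tau=\{o'\}$ of bounded length, such that:*

1) *in every outcome, some points $z_i\in S_i$ form a walk of total length $d_\nu$;*

2) *every online evader pays $\Omega(\nu^2)d_\nu$ in expectation.*

**THEOREM 11 [TC LOWER BOUND]:** *Let all lengths and cache sizes be 1, let $M=2$ and $D\ge1$, and allow only reads. For every sufficiently large $n$, there is a planar network with $n$ nodes on which every randomized policy has ratio $\Omega(\log^2n)$. On the complete graph, every such policy has ratio $\Omega(\log n)$.*

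### C. Required Link Capacity

**THEOREM 12 [LC LAW]:** *For every undirected network and all capacities $[c_e]$, LC has a solution with $\rho=O(\log N\log n)$. On the planar networks of Theorem 11, there are capacities and a process with i.i.d. slots for which every policy needs $\rho=\Omega(\log^2n)$.*

### D. Discussion on Asymptotic Laws

Since $N\le n$, the bounds match as shown in Table I.

TABLE I. OPTIMAL RANDOMIZED RATIOS AT EQUAL CACHE SIZES, IN THE WORST CASE OVER EACH CLASS.

| Networks | Criterion | Ratio |
|---|---|---|
| Hierarchical | Total cost | $\Theta(\log n)$ |
| Planar, or all undirected | Total cost | $\Theta(\log^2n)$ |
| Planar, or all undirected | Link capacity | $\Theta(\log^2n)$ |

The upper bounds do not depend on the diameter, the link capacities or the spare capacity. On the grid of [1], with one independent request per node and slot, the optimal static solution is an admissible benchmark. Every law of [1], including those for $M\sim KN$, is therefore attained within a factor $O(\log^2(KN))$ by a policy that knows the capacities but not the popularity. The same policy keeps this guarantee against dynamic benchmarks when demand varies in space and time.

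## VI. CONCLUSIONS & FUTURE WORK

The worst-case price of unknown demand, at equal cache sizes, is $\Theta(\log^2n)$ in both total cost and link capacity.

Three questions remain. Our policies come from a minimax argument, and an efficient or distributed policy with the same ratio would need further ideas. The lower bound uses a specially built planar network, so the exact ratio on the square grid is not determined. Finally, the joint dependence on $N$ and $n$ is open when $n$ is superpolynomial in $N$.

## APPENDIX A

**Proof of Lemma 1:** Move each request to the nearest caching node. This changes its service cost by at most the distance moved, which every schedule pays anyway. Hence it affects the ratio only by a constant factor.

Write $\|\mathcal B-\mathcal B'\|=\sum_Tw_T|\mathcal B_T\triangle\mathcal B'_T|$. A change from $\mathcal B$ to $\mathcal B'$ can be made at cost at most $D\|\mathcal B-\mathcal B'\|$. To see this, supply the new holders of $m$ one at a time, each from the closest node in the tree that held $m$ or has already received it. The distance is at most $w_T$, where $T$ is the largest cluster around the receiver with no copy yet. Each such pair $(T,m)$ occurs once, and $m\in\mathcal B'_T\setminus\mathcal B_T$.

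Likewise, serving a request from $\mathcal B$ costs at most $\|\mathcal B-\mathcal B'\|$ whenever $\mathcal B'$ satisfies its FT constraint. For a write, apply the preceding argument from $\mathcal B'$ to $\mathcal B$.

The TC policy draws a tree from (1) and serves each request at least cost. With independent probability $1/D$, it then passes the request to the FT policy and adopts the resulting placement. By the two bounds above, its expected update cost and its expected service cost are each at most $D$ times the expected FT cost.

It remains to bound the FT optimum on the sampled requests. In a benchmark schedule, replace each connected link set by a spanning tree, in the metric $d$, of the caching nodes it touches. This at most doubles its length. An edge $uv$ of such a tree crosses clusters of total weight at most $3d_{\mathcal T}(u,v)$.

A file enters a cluster only along a crossing edge, and departures from a cluster exceed entries by at most $M$. So the benchmark's placements have expected variation $O(\alpha/D)$ times its cost, up to the additive term.

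At a sampled request $(v,m)$, modify the benchmark's placement temporarily. If $v$ lacks $m$, move $m$ there from a holder reached by the service, sending another file back if $v$ is full. For a write, delete the other copies of $m$. At most two files change, and $\mathcal B_T$ changes only if the service crosses $T$. These detours also have expected variation $O(\alpha/D)$ times the benchmark's cost. The result follows, since $\mathbb E\max_Tw_T\le\alpha N^2\sum_e\ell_e$. ∎

**Proof of Lemma 2:** *Exact feasibility.* Let $\eta_T$ be $5n\delta$ times the number of clusters strictly inside $T$. Follow $y_{T,m}$ by a multiple of $\delta$ in $[y_{T,m}+\delta,\,y_{T,m}+3\delta]$. Follow $s_T$ by a multiple of $\delta$ in $[s_T+\eta_T,\,s_T+\eta_T+2\delta]$. Always move to the nearest admissible value.

A move never passes the center of its interval, so it reduces the distance to the center by its own length. Hence the total movement of each coordinate grows by at most $\delta$.

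Constraint (P2) survives because $\eta_T=\sum_{T'}(\eta_{T'}+5n\delta)$. The left side of (P1), and $s_{\rm root}$, rise by at most $10n^2\delta=1/4$.

Now apply $\varphi(a)=a-\mathrm{dist}(a,\mathbb Z)$ to every coordinate. This map is nondecreasing, superadditive and 2-Lipschitz. It preserves multiples of $\delta$, satisfies $\varphi(a-1)=\varphi(a)-1$, and equals $k$ on $[k,k+\frac12]$ for integer $k$. Thus (P2) is preserved, while (P1), (P3) and the root value become exact. We have obtained a plan in multiples of $\delta$, again denoted $(y,s)$.

*Splitting.* We maintain $1/\delta$ integral plans, indexed by $\omega$, and follow one chosen uniformly at the start. Call a nonnegative integer vector indexed by $\omega$ *balanced* if its entries differ by at most 1. Let $\|\cdot\|$ denote the average absolute entry.

Suppose we are given online a balanced vector $a$ and nonnegative multiples $p_i$ of $\delta$ whose sum is at most the mean of $a$. We can maintain balanced vectors $a_i$, with means $p_i$ and $\sum_ia_i\le a$, such that
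$$\sum_i\|\Delta a_i\|\le3\sum_i|\Delta p_i|+2\|\Delta a\|.\tag{7}$$

First correct the means, by raising smallest entries or lowering largest ones. The average excess of $\sum_ia_i$ over $a$ is then at most $\sum_i|\Delta p_i|+\|\Delta a\|$. If $\omega$ has an excess, some $\omega'$ has a shortfall, and
$$\sum_ia_i(\omega)\ge a(\omega)+1\ge a(\omega')>\sum_ia_i(\omega').$$
So $a_i(\omega)=a_i(\omega')+1$ for some $i$. Swapping these two entries removes one unit of excess with two unit changes. Repeating this proves (7).

From the top down, perform three splits:

- Split $\hat s_T$ into parts $\hat s_{T'}$ with means $s_{T'}$, and parts $\hat g_{T,m}$ with means $(\sum_{T'}y_{T',m}-1)^+$.
- Split $1+\hat g_{T,m}$ into parts with means $y_{T',m}$.
- For non-root $T$, split $K_T-\hat s_T$ into parts with means $y_{T,m}$.

Each $y_{T,m}$ has now been rounded twice to $\{0,1\}$. Let $\hat y_{T,m}$ be the smaller value. The first two splits give (P2), and the third gives (P3)'s companion constraint (P1). A balanced vector of mean 1 is constant, which gives (P3).

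Multiply (7) for the first split by the children's weight, and sum over $T$. The terms $2\|\Delta\hat s_T\|$ contribute at most $V(\hat s)/2$ and can be moved to the left. This bounds the variation of $\hat s$, and that of $\hat g$ at the children's weights. Applying (7) to the other two splits bounds $V(\hat y)$. ∎

**Proof of Lemma 3:** Maintain sets $Y_T$ of *marked* files, initially empty. Mark $m$ in $T$ when it is requested inside $T$. Unmark it when $y_{T,m}$ becomes 0, or when it is written outside $T$. Thus $Y_T\le y_T$. Between a marking and an unmarking caused by a write, $m$ must leave $\mathcal B_T^\star$. Therefore $V(Y)\lesssim V(y)+V(\mathcal B^\star)$.

From the top down, we give each cluster a list $\mathcal L_T$ of at most $K_T-s_T$ files, starting with $\mathcal M$ at the root. Fix an order on the children of each cluster.

- If $m\in\mathcal L_T$, *pin* it to every child that marks it. If no child does, call $m$ *floating*.
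- If $m\notin\mathcal L_T$, pin it to every child that marks it, except the first such child.

By (P1), the pins of $T'$ fit within $K_{T'}-s_{T'}$. The total number of pins and floating files is $|\mathcal L_T|+\mathrm{dup}_T(Y)$. By (P2), this is at most $\sum_{T'}(K_{T'}-s_{T'})$. Hence each floating file can be assigned to one child. Keep previous assignments, except for the fewest needed to respect a child's reduced room. The list of a child consists of its pins and its floating files.

Set $\mathcal B_v=\mathcal L_{\{v\}}$. Every file of $\mathcal L_T$ reaches some child, so it is stored in $T$. The requested file reaches $v_t$. After a write, it is marked only along the path to $v_t$, so it reaches no other leaf. Thus $\mathcal B$ solves FT.

A new pin comes from a new mark, or from the entry of its file into $\mathcal L_T$, with at most one pin for each such event. Indeed, the first marking child can be displaced only by a request inside $T$, and then the file is in $\mathcal L_T$. In particular, every file added to a child's list lies in the parent's current list.

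A floating file needs a new assignment only if it entered $\mathcal L_T$, lost its last mark among the children, or was displaced by a new pin or an increase of $s_{T'}$. Let $\mathrm{add}_T$ count the additions to $\mathcal L_T$ in one step. Then
$$\sum_{T'}\mathrm{add}_{T'}\le3\,\mathrm{add}_T+\sum_{T'}\big(2|\Delta Y_{T'}|+|\Delta s_{T'}|\big).$$
Weights decrease by a factor of at least 4, and the root list is constant. So the weighted additions total $O(V(Y)+V(s))$.

Finally, suppose $m$ enters $\mathcal B_T$. Then it was previously in no list inside $T$. Tracing its addition upward from a leaf shows that it enters $\mathcal L_T$. Departures from $\mathcal B_T$ exceed entries by at most $M$, which completes the proof. ∎

**Proof of Lemma 4:** We use the following observation. Let $q(t)$ be determined by the first $t$ requests, let $X(t)$ be any random process, and let $\psi$ be a bounded function. Telescoping gives
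$$\mathbb E\sum_t\big[\psi(q(t-1),X(t))-\psi(q(t),X(t))\big]\le\mathbb E\sum_t\big|\psi(q(t-1),X(t))-\psi(q(t-1),X(t-1))\big|+\sup\psi-\inf\psi.\tag{8}$$
Each term on the left may be conditioned on the first $t$ requests. It then becomes the decrease of the posterior mean of $\psi$ caused by moving $q$.

Take $q=\hat r$, $X=(\xi,\zeta)$ and
$$\psi(q,\xi,\zeta)=\int_0^q\frac{\zeta(z+\epsilon\gamma/2)-(1-\epsilon/2)\xi}{z+\gamma}\,dz.$$
This function lies in $[-nL,n]$. It is $L$-Lipschitz in $\xi$ and $q$-Lipschitz in $\zeta$. The derivative in $q$ of its posterior mean is
$$\bar\zeta\,\frac{q-r+\epsilon(r+\gamma)/2}{q+\gamma}.$$
This is at least $\epsilon\bar\zeta/2$ above the interval (3), and at most $-\epsilon\bar\zeta/2$ below it. Each move therefore lowers the posterior mean by at least $\epsilon\bar\zeta|\Delta\hat r|/2$. Apply (8). ∎

**Proof of Lemma 5:** Apply (8) to $\psi(b,s)=(b-s)^+-b/4$. It is 1-Lipschitz in $s$, and its posterior mean is $\sum_{j\le b}(x_{U,j}-\frac14)$. The anchor rises past $j$ only when $x_{U,j}<\frac16$, and falls past $j$ only when $x_{U,j}>\frac13$. Each unit move thus gains at least $1/12$. Hence $V(b)\lesssim V(s^\star)$. The same bound follows for the deficits, since $|\Delta\xi_U|\le|\Delta b_U|+|\Delta s_U^\star|$.

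For the shares with $j\ge1$, change $s_T^\star$ and the deficits one unit at a time. A unit change of $\xi_U$ changes the shares of its group by at most 3 in $\ell_1$: by 1 at the end of the block, and by at most 2 in the rest. It shifts each later block by one place, which changes that group's shares by at most 2. The group weights decrease geometrically, so the weighted change is $O(w_U)$.

In the same way, a unit change of $s^\star_T$ costs $O(w_T)$, and it never occurs at the root. Last, (6) gives
$$\sum_Uw_U|\Delta\xi_{U,0}|\le\sum_Uw_U\sum_{j\ge1}|\Delta\xi_{U,j}|+w_T|\Delta b_T|,$$
where the last term is absent at the root. ∎

**Proof of Lemma 6:** Let $u_{T,m}=\mathbb P_t[m\notin\mathcal B_T^\star]$. By (3),
$$y_{T,m}\le(1-3u_{T,m})^+.\tag{9}$$
If $v_t\in T$, then $u_{T,m_t}=0$, so $y_{T,m_t}=1-\delta$.

Fix a head $T$ that is not a leaf, and put $C'=C_T+1/(2\Lambda)\le3$. For $U$ hanging from $T$, every tracker $\hat r$ of type $\langle\cdot\rangle_U$ satisfies
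$$C_U\hat r\ge C_Ur-(C_U-C_T)(r+\theta_U^2)/12.$$
Since $\theta\log_2(1/\theta)\le1$, this implies
$$C_U\hat r\ge C'r-\frac{\theta_U}{12\Lambda},\qquad\text{and}\qquad C_U\hat r\ge C'r\ \text{ if }r\ge\tfrac16.\tag{10}$$
With (5), we obtain
$$\sum_{j>b_U}(1-C_Ux_{U,j})^+\le G_U\le\sum_{j>b_U}(1-C'x_{U,j})^+.\tag{11}$$
Moreover,
$$\bar\xi_U-\frac1{4n}\le e_U\le C_U\bar\xi_U\le b_U.\tag{12}$$
The first inequality in (12) comes from the first term of the maximum defining $e_U$. The second follows by induction from the root, using $\hat r\le r$ and (6). The third follows from (5). Consequently,
$$0\le\tilde s_U\le\bar s_U^\star+\frac1{4n}.\tag{13}$$

Define $\lambda_T=0$ at the leaves. For an inner cluster with heavy child $H$ and light children $U$, define
$$\lambda_T=\mathrm{dup}_T(y)+\lambda_H+\sum_U\tilde s_U.$$
By (2), (9), (13) and Jensen's inequality, $\lambda_T\le\bar s^\star_T+1/4$. Also $|y_T|\le K_T-\bar s_T^\star$. Thus $\lambda_T\le\mathrm{cap}_T$.

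The main step is to show that every head satisfies
$$\lambda_T\le\tilde s_T.\tag{14}$$
For a leaf this is (13). Otherwise, let $U$ range over the clusters hanging from $T$, and put $z_j=\mathbb P_t[Z_T<j]$.

Form a probability measure $Q\le C'\mathbb P_t$ by giving outcomes $C'$ times their posterior mass, in increasing order of $Z_T$, until the total reaches 1. This is the usual tail measure behind conditional value at risk. It satisfies
$$\mathbb E_QZ_T=\sum_j(1-C'z_j)^+.$$

By (2), $Z_T$ is at least $\sum_U\max(b_U,s_U^\star)$ plus the sum of $\mathrm{dup}(\mathcal B^\star)$ along the heavy path. By (11), $\mathbb E_Q\max(b_U,s_U^\star)\ge b_U+G_U$. By (9), each file is present in each cluster with $Q$-probability at least its value of $y$. Jensen's inequality now gives
$$\lambda_T\le\sum_j(1-C'z_j)^+-\sum_Ue_U.\tag{15}$$
We bound each $e_U$ below by the second term of its maximum, and divide (15) into two parts. By (6), $\sum_U\bar\xi_{U,j}=x_{T,j}-z_j$.

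**Case $j>b_T$:** By (10),
$$\sum_UC_U\langle\xi_{U,j}:1\rangle_U\ge\Big(C'(x_{T,j}-z_j)-\frac1{12\Lambda}\Big)^+.$$
Using $a^+-b^+\le(a-b)^+$ and $x_{T,j}\ge\frac16$, the contribution of $j$ to (15) is at most
$$\Big(1-C'x_{T,j}+\frac1{12\Lambda}\Big)^+\le(1-C_Tx_{T,j})^+.$$
These contributions sum to at most $G_T$, by (11). At the root they all vanish.

**Case $j\le b_T$:** Here $C'z_j\le3x_{T,j}\le1$. Put $r=\sum_U\bar\xi_{U,0}/\bar\xi_T\in[0,1]$. By (10), these indices together contribute at most
$$b_T-C'(1-r)\bar\xi_T-\frac{e_T}{C_T}\Big(C'r-\frac1{12\Lambda}\Big).$$
Since $\bar\xi_T\ge e_T/C_T$ and $C'-\frac1{12\Lambda}\ge C_T$, this is at most $b_T-e_T$.

Adding the two cases proves (14). Induction down the tree now gives $s_T\ge\lambda_T\ge0$ in step 3. That step enforces (P2) and the relaxed (P1) directly. ∎

**Proof of Lemma 7:** Lemma 4 and (4) give $V(y)\lesssim\Lambda V(\mathcal B^\star)$. Since $\sum_j|\Delta\mathbb 1\{s^\star_U<j\}|=|\Delta s^\star_U|$, they also give $V(G)\lesssim\Lambda V(s^\star)+V(b)$.

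Write $\hat r_{U,0}$ and $\hat r_{U,j}$ for the share trackers in $e_U$. By (6), $\sum_U\hat r_{U,j}\le1$ for every $j\ge0$. Let $J$ be the set of indices crossed by $b_T$ at step $t$. Using $e_T\le C_T\bar\xi_T$, we get
$$|\Delta e_U|\le2n|\Delta\langle\xi_U:n\rangle_0|+3\bar\xi_T(t)|\Delta\hat r_{U,0}|+3\sum_{j\ge1}|\Delta\hat r_{U,j}|+3\sum_{j\in J}\hat r_{U,j}(t-1)+\frac32\hat r_{U,0}(t-1)|\Delta e_T|.$$
Multiply by $w_U$, sum over $U$ and $t$, and take expectations.

By Lemmas 4 and 5, the first three terms contribute $\lesssim\Lambda V(\mathcal B^\star)$. For the second term, the denominator's contribution in Lemma 4 is controlled by
$$\sum_Uw_U\hat r_{U,0}(t-1)|\Delta\xi_T|\le w_T|\Delta\xi_T|.$$
The fourth term contributes $O(V(b))$. The fifth contributes at most $\frac38V(e)$ and can be moved to the left. At the root, $\xi_T$, $b_T$ and $e_T$ are constant. Hence $V(\tilde s)\lesssim\Lambda V(\mathcal B^\star)$.

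In step 3, $|\Delta s_U|\le|\Delta y_U|+|\Delta\tilde s_U|$, and
$$|\Delta s_H|\le|\Delta s_T|+\sum_{T'}|\Delta y_{T'}|+\sum_U|\Delta\tilde s_U|.$$
Therefore $V(s)\le V(s)/4+O(V(y)+V(\tilde s))$, and the result follows. ∎

**Proof of Theorem 8:** Fix the sequence length. Lemmas 2, 3, 6 and 7 give, for every distribution on sequences, a policy with $V(\mathcal B)\lesssim\Lambda V(\mathcal B^\star)$. The additive term covers the move from any initial placement and is independent of the length.

There are finitely many sequences and deterministic FT policies. By the minimax theorem, one randomized policy satisfies the bound on every sequence of this length. It also does so on shorter sequences, since repeating the last request does not raise the optimum.

Finally, the deterministic policies for unbounded length form a countable product of finite sets. The probability measures on this product are weakly compact, and the expected cost on a fixed sequence is continuous. A limit point of the finite-length policies therefore works for all sequences. ∎

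## APPENDIX B

**Proof of Lemma 10:** Call a random sequence with property 1 a *game* if it comes with credits $g_i\in[0,1]$ and potentials $\Psi_i$ on the nonempty subsets of $S_i$, such that $\Psi_0=\Psi_\tau=0$ and
$$\mathbb E\Big[\min_{\emptyset\ne A'\subseteq S_{i+1}}\big(\mathrm{mv}(A,A')+\Psi_{i+1}(A')\big)-g_{i+1}\ \Big|\ \text{history to step }i\Big]\ge\Psi_i(A).\tag{16}$$
The history may include auxiliary coins. It determines $g_i$, $\Psi_i$ and whether the game has ended. Summing (16), every online evader pays at least $\mathbb E\Gamma$, where $\Gamma=\sum_ig_i$.

By the triangle inequality, we may replace $\Psi_i(A)$ by $\min_{A'}(\mathrm{mv}(A,A')+\Psi_i(A'))$. So we may assume that (16) also holds for an *idle* step, which repeats the request and gives no credit. Independent games on graphs joined in series concatenate into a game.

We construct graphs $\mathcal G_\nu$ in which every node lies on a shortest path between the terminals, so that the diameter is $d_\nu$. Their games will satisfy, for a constant $\kappa\ge1$,
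$$|\Psi_i|\le\kappa d_\nu,\qquad\Gamma\le R_\nu d_\nu,\qquad\mathbb E\Gamma\ge R_\nu d_\nu/4.\tag{17}$$

*Base.* Let $R_0=384^2$ and $p=4R_0$. Join the terminals by $2^p$ paths of length $d_0=2$. Request all middle nodes, then a uniformly random half of the current set $p$ times, and then $\{o'\}$.

Each newly occupied node costs at least one link, and it stays admissible for at most two steps in expectation. Thus every online evader pays at least $p/2=R_0d_0$.

Append $R_0d_0$ repetitions of $\{o'\}$, each with credit 1. For $i\ge1$, let $\Psi_i$ be the least expected remaining cost minus the remaining credit. This gives (16), and (17) for some constant $\kappa$.

*Construction.* Fix an integer $\sigma\ge\max\{768,4(1+\kappa)\}$. The graph $\mathcal G_{\nu+1}$ has two branches, $\mathsf L$ and $\mathsf R$, between its terminals. Each is a series of $3\sigma$ copies of $\mathcal G_\nu$. Put
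$$B=\sigma d_\nu/4\ge(1+\kappa)d_\nu,\qquad d_{\nu+1}=12B,\qquad h=\lfloor\sqrt{R_\nu}/8\rfloor\ge48.$$

Take three independent concatenated games: one on the first third of a branch, and one on the last two thirds of each branch. Independently, toss fair coins labelled $\mathsf L$ and $\mathsf R$, until one label leads by $h$ or $\lfloor R_\nu/4\rfloor$ coins have been tossed. The *survivor* is the branch chosen fewer times, with ties going to $\mathsf L$. The coins are revealed only as they are used.

1. Play the first game on both branches at once, with identical outcomes. Withhold its first $5B$ units of credit. If it yields less than $5B$, skip stage 2.

2. Reveal the coins one at a time. Let $k_X$ count the revealed coins for branch $X$, and let $a_X$ be the credit generated so far by its own game. After a coin for $X$, advance that game until $a_X\ge k_XB$. The request is always the union of the two current requests, and the new game receives half of each credit. Stop when the coins are used up. Abort earlier if either game completes the middle third.

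3. Reveal the survivor, drop the other branch from the request, and finish the survivor's game with full credit.

The walk along the survivor gives property 1.

*Potentials.* Folding the two branches onto one does not increase $\mathrm{mv}$. In stage 1, use the potential of the folded position, minus the credit withheld so far. In stage 3, use the survivor's potential. Both satisfy (16).

In stage 2, put
$$\phi_{\mathsf L}=-\phi_{\mathsf R}=\tfrac12\big[(k_{\mathsf L}B-a_{\mathsf L})-(k_{\mathsf R}B-a_{\mathsf R})\big].$$
Since $k_XB-a_X\in[-1,B]$, we have $|\phi_X|\le B$.

For a position $A$, let $X=\mathsf L$ if $A$ meets $\mathsf L$, and $X=\mathsf R$ otherwise. Let $\chi(A)$ indicate that $A$ meets both branches. With $\Psi^X$ the current potential of the game on $X$, define
$$\Psi(A)=\Psi^X(A\cap X)+\phi_X-B-4B\chi(A)\in[-7B,B].$$
At the start of stage 2 this is at least $-5B$, the final potential of stage 1. So an idle step can make the transition.

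Consider a step of stage 2 from $A$. With $X$ as above, let
$$W=\min_{A''}\big(\mathrm{mv}(A\cap X,A'')+\Psi_{\rm new}^X(A'')\big)+\phi_X^{\rm new},$$
where the move is made within the game on $X$. Consecutive requests of that game lie in one copy of $\mathcal G_\nu$, so $W\le(1+\kappa)d_\nu+B\le2B$. We claim that every admissible $A'$ satisfies
$$\mathrm{mv}(A,A')+\Psi_{\rm new}(A')\ge W-B-4B\chi(A).\tag{18}$$
There are three cases for a minimal link set of the move.

- It joins the two middle thirds. Then it has at least $8B$ links, and the left side of (18) is at least $B$.
- It does not join them, and $A'$ meets $X$. Then $A'$ has the same branch $X$, and $\chi(A')\le\chi(A)$. Also, $A'\cap X$ is connected to $A\cap X$ within $X$. So (18) follows from the definition of $W$.
- It does not join them, and $A'$ misses $X$. Then $\chi(A)=1$ and $\chi(A')=0$. The left side is at least $-3B$, and the right side is at most $-3B$.

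Let $g$ be the credit generated by a branch in this step. Then, conditionally on the history,
$$\mathbb E[W-g/2]\ge\Psi^X(A\cap X)+\phi_X.$$
Indeed, if $X$ advances, then $\phi_X$ falls by $g/2$, and (16) applies to its game. If the other branch advances, then $\phi_X$ rises by $g/2$ while $X$ idles. If a coin is revealed, then $g=0$ and $\phi_X$ changes by $\pm B/2$ with equal probabilities. Together with (18), this proves (16) in stage 2, including idle steps.

On positions within the survivor, the potential of stage 3 is at least the preceding potential. This also holds when stage 2 is skipped. So the transition to stage 3 satisfies (16). Throughout, $|\Psi|\le7B\le\kappa d_{\nu+1}$.

*Credit.* Let $\Gamma'$ be the total credit of the first game and the survivor's game. The survivor depends only on the coins, so $\mathbb E\Gamma'\ge R_\nu d_{\nu+1}/4$. Also $\Gamma'\le R_\nu d_{\nu+1}$.

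Let $F=(a_{\rm other}-a_{\rm survivor})/2$ at the start of stage 3. The new total credit satisfies
$$\Gamma'+F-5B\le\Gamma\le\Gamma'+F,\qquad|F|\le(h/2+1)B.$$
If stage 2 is completed and the coins reach a lead of $h$, then $F\ge(h/2-1)B$.

By Chebyshev's inequality and (17), a series of $\sigma$ games yields less than $R_\nu B/2$ credit with probability at most $16/\sigma$. Unless this happens in the first third or in one of the two middle thirds, stage 2 is neither skipped nor aborted.A fair walk reaches $\pm h$ in $h^2$ steps on average. So the coins fail to reach that lead with probability at most $4h^2/R_\nu\le1/16$. The total failure probability is at most $48/\sigma+1/16\le1/8$. Hence
$$\mathbb EF-5B\ge(3h/8-6)B\ge hB/4,\qquad F\le hB.$$
Thus (17) holds with $R_{\nu+1}=R_\nu+h/12$. Since $h=\Theta(\sqrt{R_\nu})$, we get $R_\nu=\Omega(\nu^2)$. The number of links grows by the constant factor $6\sigma$ per level. ∎

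**Proof of Theorem 11:** Take the largest $\mathcal G_\nu$ with at most $n$ nodes, so that $\nu=\Omega(\log n)$. Add pendant nodes to reach $n$. Call the two files hot and cold.

Replace each request set $S_i$ by $\lceil2D|E|\rceil$ *sweeps*. A sweep reads the hot file once at every node outside $S_i$.

If some sweep costs the policy nothing, then at its start every node outside $S_i$ holds the hot file. The holders of the cold file at that moment form a nonempty subset of $S_i$, and we take this as $A_i$. Otherwise, the policy pays at least $2D|E|$ during these sweeps. We then choose any $A_i\subseteq S_i$, at a cost of at most $|E|$ for each of the moves into and out of it.

This defines an online evader whose cost is at most $2/D$ times that of the policy. By Lemma 10, the policy pays $\Omega(\nu^2)Dd_\nu$ per game in expectation.

Offline, keep the cold file only at $z_i$ and the hot file everywhere else. Move by exchanging the two files, and return the cold file to $o$ at the end. All reads are then free, and the game costs at most $4Dd_\nu$. Independent repetitions make any additive term negligible, so the ratio is $\Omega(\log^2n)$.

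On the complete graph, repeat the halving sequence of the base case on $2^p$ nodes, where $p=\lfloor\log_2(n-1)\rfloor$. The same reduction gives online cost $\Omega(pD)$ and offline cost $O(D)$ per repetition. ∎

**Proof of Theorem 12:** Let $\rho_0$ be the ratio of Theorem 9, let $A_0\sum_e\ell_e$ be its additive term, and put $\rho=2\rho_0$. Divide time into frames, where frame $k$ has $k$ slots. With $X_e(k)$ the policy's load in frame $k$, define
$$q_e(1)=0,\qquad q_e(k+1)=\big(q_e(k)+X_e(k)-\rho c_ek\big)^+.$$
In frame $k$, run the policy of Theorem 9 with fresh coins and lengths $\ell_e=q_e(k)+1$.

These lengths depend only on earlier requests and coins. Apply Theorem 9 to each realization, and then condition the benchmark's load on the earlier requests. For all large $k$, this gives
$$\mathbb E\sum_e\ell_eX_e(k)\le\mathbb E\sum_e\ell_e(\rho_0c_ek+\rho_0\beta+A_0)\le\rho k\,\mathbb E\sum_e\ell_ec_e.$$
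Hence $\mathbb E\sum_eq_e(k)(X_e(k)-\rho c_ek)\le\rho k\sum_ec_e$.

A request and its update load each link by at most $1+DM$. So $X_e(k)=O(k)$, with constants that now depend on the instance. Squaring the recursion gives
$$\mathbb E\sum_eq_e(k+1)^2\le\mathbb E\sum_eq_e(k)^2+O(k^2).$$
Thus $\mathbb Eq_e(k)=O(k^{3/2})$. Slot $t$ lies in a frame $k=O(\sqrt t)$, and $L_e(t)\le\rho c_et+q_e(k)+O(k)$. Therefore $\mathbb E(L_e(t)-\rho c_et)^+=O(t^{3/4})$.

For the lower bound, let each slot contain one independent game from the proof of Theorem 11. Let $c_e$ be the offline schedule's expected load on $e$ per slot, plus $Dd_\nu/|E|$. These capacities are sufficient offline, and $\sum_ec_e\le5Dd_\nu$. Every policy creates expected total load $\Omega(\nu^2)Dd_\nu$ per slot, so it needs $\rho=\Omega(\log^2n)$. ∎
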